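# Top Trading Cycles with Random Priorities: An Exact Formula for Justified Envy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any preferences and capacities, with all objects acceptable, and draw the objects' priorities independently from a common uniform or logit distribution. What does the Top Trading Cycles (TTC) matching reveal about those priorities? We show that the matching and the priority cutoffs have the same joint law as a serial dictatorship and its waiting times. We also give an exact formula for the probability that any instance of envy is justified. Two sharp results follow for uniform priorities. With unit capacities and arbitrary preferences, the share of expected justified envy that TTC removes, relative to Random Serial Dictatorship, equals a simple index of demand concentration up to a logarithmic factor. With uniform preferences, $M\ge2$ schools of $q$ seats and $n=Mq$ students, the ratio of expected justified envy to expected envy is $\frac12q^{-1/(2M)}+o(1)$. Priorities are then asymptotically irrelevant if and only if $M/\log n\to\infty$.

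## 1. Introduction

Top Trading Cycles (TTC) consults the objects' priorities in every round, while Random Serial Dictatorship (RSD) never does. Che and Tercieux (2026) show that this can make almost no difference. In a large one-to-one market with uniformly random preferences and priorities, half of all envy is justified under either mechanism. Their proof shows that few agents are assigned through *short cycles*, in which an agent and an object point to each other. It rests on a Markov property of TTC that uses uniform preferences. For correlated preferences and larger capacities, they offer simulations and informal arguments.

We ask a finite-market question. Suppose that we know the preferences, whatever they are, and observe the TTC matching. If one agent envies another, how likely is it that she has the higher priority?

Theorem 1 answers this for all preferences and capacities, when priorities are independent across objects and follow a common uniform or logit law. In the uniform case the answer is $1/2$ times the conditional mean of a discount factor, which can be read off a run of RSD. The factor depends on whether the next dictator wanted the same object, and on when that object's remaining seats are taken. The theorem also gives the joint law of the matching and all priority cutoffs.

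With uniform priorities, the formula has three consequences.

First, it gives exact values in the market of Che and Tercieux. The expected number of short cycles, which they show to be $o(n)$, is $\sum_{m\le n}(2/m-1/m^2)\sim2\log n$. TTC removes only about $\frac12\log^2n$ of the roughly $\frac12n\log n$ expected instances of justified envy under RSD.

Second, with unit capacities it gives a necessary and sufficient condition for irrelevance under arbitrary preferences (Theorem 2). When an envied object is taken under RSD, the share of remaining agents who want it most must be small on average. In a model with uniform common values and bounded continuous shocks, irrelevance survives until the weight on the common value is of order $n$ (Proposition 1).

Third, it locates the boundary in balanced many-to-one markets with uniform preferences and equal capacities (Theorem 3). Priorities matter only when the number of schools is at most logarithmic in the number of students. Short cycles do not determine this boundary: there are markets in which their share vanishes and TTC still removes almost all justified envy.

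The paper relates to three lines of work. The first is the equivalence of TTC and RSD for the law of the matching (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998; Pathak and Sethuraman, 2011; Carroll, 2014). We extend it to the joint law of matching and cutoffs, and to logit priorities. Proving such equivalences by induction and counting is the approach of Pathak and Sethuraman and of Carroll. The signed sum over disjoint cycles that we use goes back to Cartier and Foata (1969). Our addition is to carry priorities through the cancellation. Only cycles with one or two agents survive.

The second concerns justified envy. For fixed preferences, the closest result is that of Abdulkadiroğlu, Che, Pathak, Roth and Tercieux (2020), who show that TTC has less justified envy than serial dictatorship on average over priorities. They sign the difference, and we compute it. The last step of our proof adapts the symmetry argument for long cycles used by Che and Tercieux (2026). Ortega and Klein (2023) compute the limiting share of agents with justified envy in the uniform market, and Hamdan (2026) studies which serial order minimizes justified envy.

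Third, Leshno and Lo (2021) describe TTC through cutoffs, and compute them in a continuum economy with finitely many schools. We obtain the exact law of each school's final cutoff in a finite economy.

Section 2 gives an example and Section 3 the model. Section 4 states the formula, and Section 5 determines when priorities are irrelevant. Section 6 treats correlation and the limits of the analysis. Longer proofs are in the Appendix.

## 2. Example

There are three agents and three objects, each with one seat. Agents 1 and 2 rank $a$ above $c$ above $b$, and agent 3 ranks $b$ first. Priorities are uniform. Under both mechanisms agent 3 gets $b$, and whichever of agents 1 and 2 loses $a$ envies the other. Under RSD this envy is justified with probability $1/2$.

Under TTC it can be justified only if $a$ points to agent 3 and $b$ points to agent 1 or 2. In that case $a$ is traded in a long cycle, and its ranking of agents 1 and 2 is never consulted. The probability of justified envy is $\frac13\cdot\frac23\cdot\frac12=\frac19$.

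The same number can be found without running TTC. Run RSD, and let $m$ be the number of agents remaining when $a$ is taken, counting the taker. Record $0$ if the next dictator also wanted $a$, and $1-1/m$ otherwise. The orders $132$ and $231$ record $2/3$, and the other four record $0$. The average is $2/9$, and half of it is $1/9$. We show that this procedure works in general.

## 3. Model

There is a set $I$ of $n$ agents and a finite set $O$ of objects. Object $o$ has $q_o\ge1$ seats, and the total number of seats need not be $n$. Each agent ranks the objects strictly and prefers every object to being unmatched. Preferences are fixed and arbitrary unless we specify a distribution. When they are random, they are independent of priorities and serial orders.

Each agent has a weight $w_i>0$. Her **score** $\xi_{io}$ at object $o$ is exponential with rate $w_i$, and all scores are independent. Lower scores have higher priority: $k\succ_o i$ if $\xi_{ko}<\xi_{io}$. Equivalently, objects rank agents by $\log w_i$ plus independent Gumbel noise. This is the logit, or Plackett–Luce, model. **Uniform priorities** are the case $w\equiv1$.

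**TTC.** An object is *available* if it has an unfilled seat. In each round, every remaining agent points to her favorite available object, and every available object points to the remaining agent with the lowest score. Each agent in a cycle takes a seat at the object she points to and leaves. The process stops when no agent or no seat is left. A cycle is **short** if it has one agent, and **long** otherwise. The **cutoff** $c_o$ is the largest score at $o$ of an agent to whom $o$ points in an executed cycle, with $c_o=0$ if there is none.

**Serial dictatorship (SD).** Agent $i$ arrives at an exponential time with rate $w_i$, independently of everything else. Let $\sigma_1,\dots,\sigma_n$ be the order of arrival, at times $T_1<\dots<T_n$, and set $T_0=0$. At step $t$, agent $\sigma_t$ takes a seat at her favorite available object $o_t$, if there is one. We write $t(i)$ for the step of agent $i$. When $w\equiv1$, SD is RSD.

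Let $W_t=\sum_{s\ge t}w_{\sigma_s}$. Each dictator is drawn from the remaining agents in proportion to their weights. Given the order, the gaps $T_t-T_{t-1}$ are independent exponentials with rates $W_t$.

Under a matching $\mu$, agent $k$ **envies** a matched agent $i$ if she prefers $\mu(i)$ to $\mu(k)$. The envy is **justified** if $k\succ_{\mu(i)}i$. We count instances as ordered pairs $(k,i)$, and write $J^{\rm TTC}$ and $J^{\rm SD}$ for the expected numbers of justified instances. Finally, $H_m=\sum_{r\le m}1/r$.

## 4. Serial Representation of TTC

Consider a step $t$ of SD at which a seat is assigned. Let $f_t(j)$ be agent $j$'s favorite among the objects available at the *start* of that step. Define

$$
\ell_t=\Big(1-\frac{w_{\sigma_t}}{W_t}\Big)\mathbf 1\{f_t(\sigma_{t+1})\ne o_t\},
\qquad
\theta_t=\ell_t\prod_{s>t:\;o_s=o_t}\frac{W_s}{W_s+w_{\sigma_t}},
$$

with $\ell_n=0$. Also charge each waiting time to the object chosen at its end:

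$$
\hat c_o=\sum_{t:\;o_t=o}(T_t-T_{t-1}).
$$

**Theorem 1 (Representation).** Fix any preferences, capacities and weights.

(a) The pair $(\mu^{\rm TTC},(c_o)_{o\in O})$ has the same law as $(\mu^{\rm SD},(\hat c_o)_{o\in O})$.

(b) If $i$ is matched under $\mu$, then
$$\Pr\{\mu^{\rm TTC}=\mu,\ i\text{ is assigned in a long cycle}\}=\mathbb E\big[\mathbf 1\{\mu^{\rm SD}=\mu\}\,\ell_{t(i)}\big].$$

(c) If $k$ envies $i$ under $\mu$, then
$$\Pr\{\mu^{\rm TTC}=\mu,\ k\succ_{\mu(i)}i\}=\frac{w_k}{w_i+w_k}\,\mathbb E\big[\mathbf 1\{\mu^{\rm SD}=\mu\}\,\theta_{t(i)}\big].$$

*Proof.* See Appendix A. ∎

Under SD, the probability in (c) is given by the same expression with $\theta_{t(i)}$ replaced by $1$. So $\theta$ measures the whole effect of TTC on justified envy.

The factor $\ell_t$ accounts for short cycles. The product accounts for a second effect, which arises only with several seats. After $i$ is admitted in a long cycle, the object keeps moving down its list. If it passes her position before it fills, then she outranks everyone who envies her.

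From now on priorities are uniform, except in Section 6.2. Let $m_t=n-t+1$, and let $X_t$ be the number of agents who envy $\sigma_t$ under RSD. Let $p_t$ be the share of the $m_t$ remaining agents, including $\sigma_t$, whose favorite at step $t$ is $o_t$. Sums over $t$ run over steps at which a seat is assigned. By part (a), expected envy $V=\mathbb E\sum_tX_t$ is the same under both mechanisms.

**Corollary 1.** For any preferences and capacities, $J^{\rm RSD}=V/2$, and
$$J^{\rm TTC}=\tfrac12\,\mathbb E\sum_tX_t\theta_t,\qquad \mathbb E[\text{number of short cycles}]=\mathbb E\sum_tp_t.$$

*Proof.* Sum (b) and (c) over matchings and agents. Given $\sigma_1,\dots,\sigma_t$, the next dictator is uniform among the other $m_t-1$ agents, so $1-\ell_t$ has conditional mean $p_t$. ∎

When $V>0$, the share of justified envy that TTC removes is
$$\Gamma=1-\frac{J^{\rm TTC}}{J^{\rm RSD}}=\frac1V\,\mathbb E\sum_tX_t(1-\theta_t).$$
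We call priorities **asymptotically irrelevant** along a sequence of markets if $\Gamma\to0$.

**Corollary 2.** With $n$ agents, $n$ unit-capacity objects and iid uniform preferences, the expected number of short cycles is $\sum_{m=1}^n(2/m-1/m^2)$, and
$$J^{\rm TTC}=\frac12\sum_{m=2}^n\Big(1-\frac1m\Big)^2(H_{m-1}-1).$$
Hence $J^{\rm RSD}-J^{\rm TTC}=\frac12\log^2n+O(\log n)$ and $\Gamma\sim(\log n)/n$.

*Proof.* A dictator choosing among $r$ objects envies a given earlier dictator with probability $1/(r+1)$, independently of the past and of her own choice. If $m_t=m$, then $X_t$ is therefore a sum of independent indicators with means $1/m,1/(m-1),\dots,1/2$. The first of them is $\mathbf 1\{f_t(\sigma_{t+1})=o_t\}$. Thus $\mathbb EX_t=H_m-1$ and $\mathbb E\ell_t=(1-1/m)^2$. For $m\ge2$ we also get $\mathbb E[X_t\ell_t]=(1-1/m)^2(H_{m-1}-1)$. Now sum over $m$. ∎

## 5. When Priorities Are Asymptotically Irrelevant

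### 5.1 One-to-One Matching

Define the **concentration of demand** as the envy-weighted average of $p_t$:
$$\kappa=\frac1V\,\mathbb E\sum_tX_tp_t\in(0,1].$$
It depends only on preferences. Write $L(x)=3+\log(1/x)$.

**Theorem 2.** Suppose that capacities are one and priorities are uniform. For any numbers of agents and objects, and any fixed or random preferences with $V>0$,
$$\frac{\kappa}{L(\kappa)}\le\Gamma\le\kappa\,L(\kappa).$$
In particular, priorities are asymptotically irrelevant if and only if $\kappa\to0$.

*Proof.* See Appendix B. ∎

The theorem does not follow from Corollary 1 by conditioning alone. The next dictator determines $\ell_t$, but her choice can also displace a chain of later agents and so change $X_t$. The proof bounds this effect at every profile.

### 5.2 Many-to-One Matching

**Theorem 3.** Suppose that there are $M\ge2$ objects with $q$ seats each and $n=Mq$ agents, with iid uniform preferences and priorities. Along any sequence of such markets with $n\to\infty$,
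$$\frac{J^{\rm TTC}}{V}=\frac12\,q^{-1/(2M)}+o(1).$$
Thus $\Gamma\to0$ if and only if $M/\log n\to\infty$, and $\Gamma\to1$ if and only if $M/\log n\to0$. In every such market, the expected share of agents assigned in short cycles is at most $2H_M/M$.

*Proof.* See Appendix C. ∎

Theorem 1(a) suggests where the exponent comes from. When $q$ is large, objects fill once roughly a fraction $q^{-1/2}$ of the agents remain, which is at time about $\frac12\log q$. Each object is charged a share $1/M$ of this time. The fraction of its list behind its cutoff is then about $q^{-1/(2M)}$, and only recipients in that part of the list can be justifiably envied.

Capacities can therefore grow faster than any power of $M$ without making priorities relevant. On the other hand, if $M\to\infty$ and $M=o(\log n)$, the share of short cycles vanishes while $\Gamma\to1$. In between, $M\sim c\log n$ gives $J^{\rm TTC}/V\to\frac12e^{-1/(2c)}$.

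## 6. Discussion

### 6.1 Correlated Preferences

Consider $n$ agents and $n$ unit-capacity objects, with utilities $u_i(o)=\alpha_nv_o+\zeta_{io}$. The common values $v_o$ are iid uniform on $[0,1]$. The shocks $\zeta_{io}$ are iid and independent of $v$, with a fixed continuous distribution of bounded support. Che and Tercieux simulate the case of uniform shocks and $\alpha_n=1$, and find evidence of irrelevance.

**Proposition 1.** Suppose that priorities are uniform and $\inf_n\alpha_n>0$. Then $\Gamma\to0$ if and only if $\alpha_n/n\to0$.

*Proof.* See Appendix D. ∎

Identical preferences give $\Gamma=1$, but nearly identical preferences need not come close. If $\alpha_n=\sqrt n$, two agents rank a given pair of objects alike with probability tending to one, and yet $\Gamma\to0$.

### 6.2 Correlated Priorities

Unequal weights give priorities a common component, such as a test score. By Theorem 1(a), TTC then has the same law as serial dictatorship run on a fresh, independent priority list. That dictatorship is the natural benchmark, since it uses the weights and ignores the realized priorities.

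Take the market of Corollary 2, with all weights within a factor $K$ of each other. The indicators in that proof are unchanged, and $w_{\sigma_t}/W_t\le K/m_t$. Hence $\mathbb E[X_t(1-\ell_t)]\le(K+1)H_{m_t}/m_t$. Theorem 1(c) gives $J^{\rm SD}-J^{\rm TTC}\le(K+1)H_n^2$, while $J^{\rm SD}\ge V/(K+1)$. So TTC removes only a share $O(K^2\log n/n)$ of the benchmark's justified envy.

### 6.3 Limitations

Our asymptotic results concern ratios of expectations. Theorem 1 also requires that an agent have the same weight at every object. With object-specific weights, as in a model of walk zones, the probability of a cycle depends on who trades with whom, and our cancellation does not apply.

## 7. Conclusion

Under uniform or logit priorities, TTC's expected justified envy at any preference profile can be computed from serial dictatorship alone. TTC improves on that benchmark in two ways. It resolves direct contests for a seat by priority, and it lets an object with many seats move deep into its list. The first effect is governed by the concentration of demand. In balanced uniform markets, the second matters only when the number of objects is at most logarithmic in the number of agents.

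## Appendix

### A. Proof of Theorem 1

We begin with a standard fact (see Carroll, 2014).

**Lemma A.1.** If cycles are executed one at a time until the process stops, the set of executed cycles does not depend on the order.

*Proof.* Distinct cycles present at the same time are disjoint, and executing one leaves the other intact. Argue by induction on the number of agents. Suppose two executions start with distinct cycles $C$ and $C'$. By the induction hypothesis, we may assume that the first continues with $C'$ and the second with $C$. They then reach the same smaller market, where the hypothesis applies again. ∎

Consider a market $\mathcal M$ with agent set $A\neq\emptyset$, total weight $W$, and at least one seat. Let $f(j)$ be agent $j$'s favorite available object. Call $B\subseteq A$ *admissible* if it is nonempty and its members have distinct favorites. Let $\mathcal M-B$ be the market left after each $j\in B$ takes a seat at $f(j)$.

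For a permutation $\pi$ of $B$, let $E(B,\pi)$ be the event that, in round 1, object $f(j)$ points to $\pi(j)$ for every $j\in B$. Let $\operatorname{cyc}\pi$ be the number of cycles of $\pi$.

**Lemma A.2.** For every bounded random variable $\Phi$,
$$
\mathbb E\Phi=\sum_{B\text{ admissible}}\ \prod_{j\in B}\frac{w_j}{W}\ \sum_\pi(-1)^{\operatorname{cyc}\pi+1}\,\mathbb E[\Phi\mid E(B,\pi)].\tag{1}
$$

*Proof.* The pairs $(B,\pi)$ whose events occur correspond exactly to the nonempty collections of round-1 cycles. There is at least one such cycle, so inclusion–exclusion gives
$$\sum_{B,\pi}(-1)^{\operatorname{cyc}\pi+1}\mathbf 1_{E(B,\pi)}=1.$$
Multiply by $\Phi$ and take expectations. The objects $f(j)$ are distinct, so $\Pr E(B,\pi)=\prod_{j\in B}w_{\pi(j)}/W=\prod_{j\in B}w_j/W$. ∎

We next describe the conditional laws in (1). Let $\tau_o=\min_{j\in A}\xi_{jo}$ for $o\in f(B)$, and $\tau_o=0$ for other objects. Put $\xi'_{jo}=\xi_{jo}-\tau_o$.

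Condition on $E(B,\pi)$. By memorylessness, the $\tau_o$ with $o\in f(B)$ are exponential with rate $W$. Each $\xi'_{jo}$, other than the zeros $\xi'_{\pi(j),f(j)}$, is exponential with rate $w_j$. All these variables are independent.

By Lemma A.1, TTC consists of the cycles of $(B,\pi)$ followed by TTC in $\mathcal M-B$ with scores $\xi'$. If $c'_o$ denotes the cutoff in the smaller market, then
$$c_o=\tau_o+c'_o.$$
The joint law of $\tau$ and the scores in $\mathcal M-B$ does not depend on $\pi$.

Finally, for any $i\in B$,
$$
\sum_\pi(-1)^{\operatorname{cyc}\pi+1}=\mathbf 1\{|B|=1\},\qquad
\sum_{\pi:\,\pi(i)\ne i}(-1)^{\operatorname{cyc}\pi+1}=\mathbf 1\{|B|=2\}.\tag{2}
$$
The first identity holds because a set with at least two elements has equally many odd and even permutations. For the second, subtract the permutations that fix $i$. They contribute $1$ if $|B|=1$, $-1$ if $|B|=2$, and $0$ otherwise.

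**Proof of (a).** Fix $\mu$. In a submarket, "the outcome is $\mu$" means that it agrees with $\mu$ on the agents present. For $\lambda\in[0,\infty)^O$, define
$$F_\lambda(\mathcal M)=\mathbb E\big[\mathbf 1\{\mu^{\rm TTC}=\mu\}\,e^{-\sum_o\lambda_oc_o}\big].$$
Apply (1). The conditional expectation does not depend on $\pi$, so by (2) only singletons remain:
$$
F_\lambda(\mathcal M)=\sum_{j:\,f(j)=\mu(j)}\frac{w_j}{W}\cdot\frac{W}{W+\lambda_{f(j)}}\,F_\lambda(\mathcal M-j).
$$
Conditioning on the first arrival shows that $\mathbb E[\mathbf 1\{\mu^{\rm SD}=\mu\}e^{-\sum_o\lambda_o\hat c_o}]$ obeys the same recursion. The two quantities agree when no agent or no seat is left. Induction and uniqueness of Laplace transforms prove (a).

**Proof of (c).** Let $o=\mu(i)$. For markets containing $i$, define
$$G(\mathcal M)=\Pr\{\mu^{\rm TTC}=\mu,\ \xi_{io}>c_o\}.$$
Let $F^*$ be $F_\lambda$ with $\lambda_o=w_i$ and all other coordinates zero. Apply (1) to $G$. Only sets $B$ on which $f=\mu$ contribute, and there are two cases.

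* If $i\notin B$, then $\xi_{io}>c_o$ is equivalent to $\xi'_{io}>c'_o$. The conditional probability is $G(\mathcal M-B)$ for every $\pi$. By (2), only $|B|=1$ remains.
* If $i\in B$, then $f(i)=o$. When $\pi(i)=i$, we have $\xi_{io}=\tau_o\le c_o$, so the conditional probability is zero. When $\pi(i)\ne i$, the variable $\xi'_{io}$ is exponential with rate $w_i$ and independent of the scores in $\mathcal M-B$. The conditional probability is then $F^*(\mathcal M-B)$. By (2), only $|B|=2$ remains.

Therefore
$$
G(\mathcal M)=\sum_{\substack{j\ne i\\ f(j)=\mu(j)}}\frac{w_j}{W}\,G(\mathcal M-j)
+\mathbf 1\{f(i)=o\}\sum_{j:\,f(j)=\mu(j)\ne o}\frac{w_iw_j}{W^2}\,F^*(\mathcal M-\{i,j\}).\tag{3}
$$

We check that $\mathbb E[\mathbf 1\{\mu^{\rm SD}=\mu\}\theta_{t(i)}]$ also satisfies (3). A first dictator $j\ne i$ gives the first sum. The order begins with $i$ and then $j$ with probability $\frac{w_i}W\cdot\frac{w_j}{W-w_i}$. In that case $\ell_1=\frac{W-w_i}{W}\mathbf 1\{f(j)\ne o\}$, and if $f(j)\neq o$ then $j$ takes $f(j)$. The product in $\theta_1$ is the expectation of $e^{-w_i\hat c_o}$ in $\mathcal M-\{i,j\}$, given the order. By (a), these cases give the second sum.

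Both quantities vanish when no seat is left. By induction,
$$
\Pr\{\mu^{\rm TTC}=\mu,\ \xi_{io}>c_o\}=\mathbb E[\mathbf 1\{\mu^{\rm SD}=\mu\}\theta_{t(i)}].\tag{4}
$$

Now let $k$ envy $i$ under $\mu$, and suppose that $\mu^{\rm TTC}=\mu$. Agent $k$ is not assigned while $o$ is available. She is thus present at every executed cycle containing $o$ and belongs to none of them, so $\xi_{ko}>c_o$. It follows that $k\succ_oi$ requires $\xi_{io}>c_o$.

Fix all scores except $(\xi_{io},\xi_{ko})$. Suppose that the event in (4) occurs for one value of this pair, with cutoff $c$. The same sequence of cycles is then a valid execution for every value in $(c,\infty)^2$, because in each executed cycle containing $o$, that object points to a third agent with score at most $c$. Any two such quadrants intersect, so $c$ is unique.

The event in (4) is therefore either empty or a single quadrant. On a quadrant, memorylessness gives $\xi_{ko}<\xi_{io}$ with conditional probability $w_k/(w_i+w_k)$. Together with (4), this proves (c).

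**Proof of (b).** Repeat the derivation of (3) for the event that the outcome is $\mu$ and $i$'s cycle is long. The same two cases give (3) with $F_0$ in place of $F^*$. This is the recursion satisfied by $\mathbb E[\mathbf 1\{\mu^{\rm SD}=\mu\}\ell_{t(i)}]$. ∎

### B. Proof of Theorem 2

It suffices to prove the conditional bound (5) below for fixed preferences.

**Lemma B.1.** Run RSD with $r$ agents and a set $Q$ of unit-capacity objects. Let $o\notin Q$ be a further object that all agents rank, and let $X$ count the agents who prefer $o$ to their outcome. Suppose that agent $j$ prefers $o$ to every object in $Q$. Let $Y_j$ be the expectation of $X$ when $j$ is removed from the market. Then, for every position $u$,
$$1+Y_j\le\mathbb E[X\mid j\text{ is in position }u]\le1+2Y_j+H_{r-1}.$$

*Proof.* Draw a uniform order of the other agents. Run 0 uses this order, and run 1 inserts $j$ in position $u$.

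After $j$'s turn, the objects available in run 1 are those available in run 0, less at most one *missing* object $x$. Indeed, a dictator whose favorite in run 0 is not $x$ makes the same choice in both runs. Otherwise she takes $x$ in run 0, and her choice in run 1, if any, becomes the new missing object. Every agent other than $j$ is thus weakly worse off in run 1. Since $j$ is always counted, the lower bound follows.

Call a waiting agent *critical* if $x$ is the only object available in run 0 that she prefers to $o$. An agent other than $j$ who is counted in run 1 but not in run 0 must be critical at her turn.

At a step with exactly one critical agent, she is drawn with probability one over the number of waiting agents. Such steps contribute at most $H_{r-1}$ in expectation.

Suppose instead that a critical agent is drawn when there are at least two. She takes $x$ in run 0. Another critical agent then loses the last object she prefers to $o$, and will be counted in run 0. This happens to each agent at most once, so these steps contribute at most $Y_j$ in expectation. ∎

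Condition on $\sigma_1,\dots,\sigma_t$. Write $m=m_t$, $p=p_t$ and $d=mp$. Let $\mathcal K$ be the set of the $d-1$ later agents whose favorite at step $t$ is $o_t$. Let $\bar x$ be the conditional mean of $X_t$, and let $x^j$ be its conditional mean given also $\sigma_{t+1}=j$. With unit capacities $\theta_t=\ell_t$, so
$$
\mathbb E[X_t(1-\theta_t)\mid\sigma_1,\dots,\sigma_t]=\frac1m\Big(\bar x+\sum_{j\in\mathcal K}x^j\Big).
$$

Fix $j\in\mathcal K$, and apply Lemma B.1 to the market after step $t$, with $o=o_t$. Both $\bar x$ and $x^j$ lie in $[1+Y_j,\ 1+2Y_j+H_{m-2}]$. If $z$ is the smaller of the two, the larger is therefore at most $2z+\log m$.

Every member of $\mathcal K$ envies $\sigma_t$, so $z\ge d-1\ge1$. Hence
$$\log m=\log d+\log(1/p)\le z\,(1+\log(1/p)).$$
It follows that $\bar x$ and $x^j$ are within a factor $L(p)$ of each other. Thus, also when $\mathcal K$ is empty,
$$
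\frac{p}{L(p)}\,\bar x\le\mathbb E[X_t(1-\theta_t)\mid\sigma_1,\dots,\sigma_t]\le pL(p)\,\bar x.\tag{5}
$$

Sum over $t$, take expectations, and divide by $V$. On $(0,1]$, the function $pL(p)$ is concave. The function $p/L(p)$ is convex, since its derivative $1/L+1/L^2$ is increasing. Jensen's inequality with weights $X_t/V$ completes the proof. ∎

### C. Proof of Theorem 3

Under RSD, each dictator chooses uniformly among the $a_t$ objects available at her step. She prefers a given full object to her choice with probability $1/(a_t+1)$, independently of that choice and of the past.

Let $X$ be the number of agents who prefer object 1 to their assignment. Draw $h$ uniformly from $\{1,\dots,q\}$, independently of everything else. Let $t^*$ and $\bar t$ be the steps at which the $h$th seat and the last seat of object 1 are taken. By Corollary 1 and symmetry,
$$
\frac{J^{\rm TTC}}V=\frac{\mathbb E[X\theta_{t^*}]}{2\,\mathbb EX}.\tag{6}
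$$

We will use a Poisson embedding of the choices. Give the objects independent rate-one Poisson processes $N_o$, and let the first $q$ points of $N_o$ be the choices of $o$. Object $o$ fills at time $Z_o$, and the $Z_o$ are iid copies of $Z\sim\mathrm{Gamma}(q,1)$.

**Lemma C.1.** There is an absolute constant $C$ such that $\|X\|_2\le C\,\mathbb EX$.

*Proof.* Let $D=\max_oZ_o-Z_1$. After time $Z_1$, agents counted in $X$ arrive with intensity $a/(a+1)$, where $a$ is the number of available objects. The total compensator $\Psi$ lies in $[D/2,D]$. Since $\mathbb EX=\mathbb E\Psi=\mathbb E(X-\Psi)^2$,
$$\mathbb EX\ge\tfrac12\mathbb ED,\qquad\|X\|_2\le\|D\|_2+\sqrt{\mathbb ED}.$$

Let $z$ be the median of $Z$, and let $b\ge z$ be its $(1-1/M)$-quantile. Put $\Delta=b-z+\sqrt q\ge1$.

The density of $Z$ is at most $q^{-1/2}$, so $\Pr\{Z_1\le z-\sqrt q/4\}\ge1/4$. Independently, $\max_{o\ne1}Z_o>b$ with probability $1-(1-1/M)^{M-1}\ge1/2$. Hence $\mathbb ED\ge\Delta/32$.

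A median lies within one standard deviation of the mean, so $\mathbb E(Z-z)^2\le2q$. Since $Z$ has a nondecreasing hazard rate,
$$
\mathbb E\big[(\max_oZ_o-b)_+^2\big]\le\mathbb E[(Z-b)^2\mid Z>b]\le\mathbb E[(Z-z)^2\mid Z>z]\le4q.
$$
Now $D\le(\max_oZ_o-b)_++(b-z)+|Z_1-z|$ gives $\|D\|_2\le4\Delta$. Thus $\|X\|_2\le6\Delta$ and $\mathbb EX\ge\Delta/64$. ∎

Let $\bar a=a_{\bar t}$. By symmetry, $\bar a$ is uniform on $\{1,\dots,M\}$. The market is balanced, so $m_t\ge a_t\ge\bar a$ for $t\le\bar t$. Given the history through step $t$, the event $f_t(\sigma_{t+1})=o_t$ has probability $1/a_t$. Hence
$$
\mathbb E[1-\ell_{t^*}]\le\mathbb E\Big[\frac1{m_{t^*}}+\frac1{a_{t^*}}\Big]\le\mathbb E\Big[\frac2{\bar a}\Big]=\frac{2H_M}{M}.\tag{7}
$$
By Theorem 1(b), this proves the claim about short cycles.

Next, for $\delta\in(0,1)$ we have $\Pr\{\bar a<\delta M\}\le\delta$. On the complementary event, $o_t=1$ implies $a_t\ge\delta M$. Moreover $\Pr\{o_t=1,\ a_t\ge\delta M\}\le1/(\delta M)$. So for $1\le x\le y$,
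$$
\mathbb E\Big[\mathbf 1\{\bar a\ge\delta M\}\sum_{t:\,x\le m_t\le y}\frac{\mathbf 1\{o_t=1\}}{m_t}\Big]\le\frac{1+\log(y/x)}{\delta M}.\tag{8}
$$

**Lemma C.2.** Let $\lambda=(\log q)/(2M)$. As $n\to\infty$, $\theta_{t^*}-e^{-\lambda}\to0$ in probability.

*Proof.* Write $\theta_{t^*}=\ell_{t^*}e^{-\Lambda}$, where
$$\Lambda=\sum_{t>t^*}\mathbf 1\{o_t=1\}\log(1+1/m_t).$$
By passing to subsequences, we may assume that $\lambda\to\lambda_\infty\in[0,\infty]$. If $\lambda_\infty<\infty$, then $M\to\infty$, and (7) gives $\ell_{t^*}\to1$ in probability. It therefore suffices to show that $\Lambda\to\lambda_\infty$ in probability.

If $\lambda_\infty=0$, apply (8) with $x=1$ and $y=n$. The right side tends to zero for every $\delta$, which proves the claim.

Suppose that $\lambda_\infty>0$. Then $q\to\infty$ and $M=O(\log q)$. Fix $\varepsilon\in(0,1/10)$ and set $y=q^{1/2+\varepsilon}$.

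*Early steps.* Generate the choices from iid uniform draws of objects, discarding draws of full objects. Among the first $n-\lceil y\rceil$ draws, each object's count has mean at most $q-y/M$ and variance at most $q$. By Chebyshev's inequality, some count reaches $q$ with probability at most $M^3q^{-2\varepsilon}\to0$.

So, with probability tending to one, the choices at all steps with $m_t\ge y$ coincide with the iid draws. For deterministic $y'\in[y,n]$, it follows that
$$
\sum_{t:\,y\le m_t\le y'}\mathbf 1\{o_t=1\}\log(1+1/m_t)=\frac{\log(y'/y)}M+o_p(1),\tag{9}
$$
because the corresponding sum over the iid draws has this mean up to $O(1/y)$, and variance $O(1/y)$.

*Lower bound.* With probability tending to one, $m_{t^*}\ge q-h+1>q^{1-\varepsilon}$. Taking $y'=q^{1-\varepsilon}$ in (9) gives $\Lambda\ge(1-4\varepsilon)\lambda+o_p(1)$. This settles the case $\lambda_\infty=\infty$, and gives the required lower bound otherwise.

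*Upper bound when $\lambda_\infty<\infty$.* Here $M\to\infty$. By (9) with $y'=n$, the steps with $m_t\ge y$ contribute at most $\lambda+o_p(1)$ to $\Lambda$.

For the other steps, fix $K\ge2$. In the Poisson embedding, $m_{\bar t}\ge\max_{2\le o\le K}(q-N_o(Z_1))$. By the central limit theorem, the variables $(q-N_o(Z_1))/\sqrt q$, for $2\le o\le K$, converge jointly to $g_o-g_1$, where the $g_o$ are iid standard normal. The maximum of these limits is positive with probability $1-1/K$. Since $K$ is arbitrary, $m_{\bar t}\ge q^{1/2-\varepsilon}$ with probability tending to one.

Apply (8) with $x=q^{1/2-\varepsilon}$ and $\delta=\sqrt\varepsilon$. Its right side tends to $4\lambda_\infty\sqrt\varepsilon$. By Markov's inequality, the steps with $m_t<y$ contribute more than $\varepsilon^{1/4}$ with probability at most $\sqrt\varepsilon+4\lambda_\infty\varepsilon^{1/4}+o(1)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

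By (6), the Cauchy–Schwarz inequality, the two lemmas, and $0\le\theta_{t^*}\le1$,
$$
\Big|\frac{J^{\rm TTC}}V-\frac{e^{-\lambda}}2\Big|\le\frac C2\,\|\theta_{t^*}-e^{-\lambda}\|_2\longrightarrow0.
$$
The two thresholds follow from $\Gamma=1-2J^{\rm TTC}/V$ and $2\lambda=(\log n-\log M)/M$. ∎

### D. Proof of Proposition 1

After an affine change of utilities, the shocks lie in $[0,1]$ and $1$ is the top of their support. Let $\alpha_0=\inf_n\alpha_n$.

**Sufficiency.** We first show that $V$ is of order $n^2$. Let $\eta=\Pr\{\zeta>1-\alpha_0/3\}>0$. By Hoeffding's inequality and a union bound, two facts hold with probability tending to one:

* at least $n/4$ objects have $v_o\le1/3$;
* each agent $i$ has at least $\eta n/4$ objects with $v_o\ge2/3$ and $\zeta_{io}>1-\alpha_0/3$.

An agent assigned an object of the first kind prefers all her objects of the second kind. So $V\ge(1-o(1))\eta n^2/16$. Since $\Gamma V\le n\,\mathbb E\sum_tp_t$, it suffices to show that $\mathbb E\sum_tp_t=o(n)$.

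Condition on $v$ and the history through step $t$. Let $\phi_t$ be the probability that an agent with fresh shocks has favorite $o_t$ at that step. Later dictators' shocks are independent of this history, so $\mathbb Ep_t\le1/m_t+\mathbb E\phi_t$.

Fix $\delta>0$, and let $\omega(\delta)$ be the largest probability that a shock falls in an interval of length $\delta$. Divide $[0,\alpha_n]$ into $N\le\alpha_n/\delta+1$ intervals of length at most $\delta$, and group the objects by the interval containing $\alpha_nv_o$.

Suppose that $r$ objects in $o_t$'s group are available at step $t$, including $o_t$. For $o_t$ to be a favorite, its shock must be at least the maximum of the other $r-1$ shocks minus $\delta$. Hence $\phi_t\le1/r+\omega(\delta)$. For any integer $K$, at most $NK$ steps have $r\le K$. Therefore
$$\sum_t\phi_t\le NK+n/K+n\,\omega(\delta).$$
If $\alpha_n=o(n)$, then $N=o(n)$. Divide by $n$, and let $n\to\infty$, then $K\to\infty$ and $\delta\downarrow0$.

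**Necessity.** Suppose that $\alpha_n\ge cn$ along a subsequence, for some $c>0$. Call an object *isolated* if its common value is more than $1/\alpha_n$ from every other. For large $n$ in the subsequence, each object is isolated with probability at least $(1-2/\alpha_n)^{n-1}\ge c'>0$.

All agents agree on how an isolated object compares with each other object. When it is taken, it is thus every remaining agent's favorite, so $\theta_t=0$ and $X_t=m_t-1$. If there are $U$ isolated objects, then $\sum_tX_t(1-\theta_t)\ge U(U-1)/2$. Jensen's inequality and $V\le n^2/2$ give $\Gamma\ge(c')^2-o(1)$ along the subsequence. ∎
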